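# Blind Recovery of Integer-Quantized Output Layers below the Quadratic Vocabulary Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logits of a language model reveal its $n\times d$ output matrix only up to a change of hidden basis. Carlini et al. asked whether quantized weights allow this ambiguity to be removed efficiently. For integer weights, existing algorithms require a vocabulary size $n$ of order at least $d^2$. We give two positive answers, both of which exploit the gains of the final normalization layer. First, for i.i.d. integer weights with nonzero excess kurtosis and gains that are spread out, a polynomial-time algorithm recovers every weight from logits with inverse-polynomial error once $n\ge d^{4/3}\,\mathrm{polylog}\,d$. Improving the exponent over our class of gains would break the quadratic barrier of independent component analysis. Second, if the gains are randomly perturbed and the logits have polynomially many accurate bits, every integer matrix of full column rank can be recovered up to column order and scale, even when $n=d$.

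## 1 Introduction

Model extraction asks which parameters of a network can be learned from its outputs. In a language model, the last layer normalizes the hidden state, multiplies each coordinate by a learned gain, and applies the output matrix. We consider RMS normalization without a stabilizing constant. Then $N$ queries return logit vectors $q_i\in\mathbb R^n$ with

$$\|q_i-W\Gamma h_i\|\le\zeta,\qquad \|h_i\|=1,\qquad i=1,\dots,N. \tag{1}$$

Here $W\in\mathbb Z^{n\times d}$ holds the quantized weights, and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ holds the positive gains, which absorb the quantization step. None of $W,\Gamma,h_i$ is known. The hidden states and the errors may depend on $W$ arbitrarily.

### 1.1 Breaking the Rotational Symmetry

Carlini et al. [1] showed that the logits determine $W\Gamma O$ for an unknown orthogonal matrix $O$. For real weights, nothing more is identifiable from (1). They asked whether quantization can break the symmetry, noting that the resulting integer problem is NP-hard in general but need not be hard on all instances. Ma et al. [2] recently examined uniform 4-bit weights under finite-precision logits, and reported that "blind lattice recovery in unknown coordinates remains open."

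When the weights are i.i.d., there are two natural approaches.

1. The rows of $W\Gamma O$ have covariance proportional to $O^\top\Gamma^2O$, so one can use principal component analysis (PCA). Neighboring gains typically differ by about $1/d$, and resolving them takes about $d^2$ rows.
2. The rows are mixtures of independent non-Gaussian variables, so one can use independent component analysis (ICA). The best efficient algorithms again take about $d^2$ rows, and there is a nearly matching lower bound for low-degree polynomials [5].

More queries do not supply more rows, and vocabularies are far smaller than $d^2$.

### 1.2 Spectral Localization and Cumulant Iteration

We show that the two approaches are much stronger in combination. Heuristically, with $n\ll d^2$ rows, a sample eigenvector mixes only about $d^2/n$ coordinates, those with similar gains. A narrow spectral window therefore reduces the dimension to $d^2/n$ while retaining a given coordinate almost entirely. Running ICA in that window costs $(d^2/n)^2$ rows, which is affordable once $n\gtrsim d^{4/3}$. At high precision, the gains also expose integer relations that remove any need for random weights.

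**Theorem 1 (Informal).** *Suppose the hidden states are sufficiently diverse.*

*(a) If the weights are i.i.d. with nonzero excess kurtosis and the gains are spread out, then $W$ can be recovered in polynomial time from inverse-polynomially accurate logits when $n\ge d^{4/3}\,\mathrm{polylog}\,d$.*

*(b) If the gains are independent with bounded densities, then any $W$ of rank $d$ can be recovered in polynomial time from logits with polynomially many accurate bits.*

### 1.3 Paper Organization and Notation

Section 2 states the results, and Section 3 lays out their analysis. Sections 4 and 5 cover related work and limitations. The remaining proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $M^+$ for the pseudoinverse. The columns of $W$ are $w_j$, the standard basis vectors are $e_j$, and $W_V$ consists of the rows indexed by $V$. Throughout, $\ell=\log d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$.

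## 2 Main Results

Our only assumption on the hidden states is that they determine a quadratic form stably.

**Definition 1 (Diversity).** The hidden states are $\alpha$-diverse if $\frac1N\sum_i(h_i^\top Bh_i)^2\ge\alpha^2\|B\|_F^2$ for every symmetric $B$.

For example, by the matrix Chernoff bound, $O(d^2\log d)$ uniformly random unit vectors are $\Omega(1/d)$-diverse with high probability.

### 2.1 Recovery from Finite-Precision Logits

**Definition 2 (Regular weights).** The weights are regular if they are i.i.d. from a fixed law on a finite set of integers that has mean zero, variance $\sigma^2$, excess kurtosis $\kappa\ne0$, and positive mass on two consecutive integers.

**Definition 3 (Spread).** Fix $\Lambda>1$. For an integer $k\le d$, the gains are $k$-spread if they lie in $[1/\Lambda,\Lambda]$ and every interval of length $k^{-1/2}$ contains at most $k$ of them.

Constants $c,C$ and implied constants may depend on the weight law and on $\Lambda$, and may change between occurrences. All gains in this range are $d$-spread. In the other direction, covering the range by intervals shows that $k$-spread gains satisfy

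$$d\le Ck^{3/2}. \tag{2}$$

Set $\eta=k^{-1/2}$ and $m=\lceil k^2\ell^8\rceil$. Let $T$ be the smallest even integer with $T\ge\log_2d$, and let $\mathcal G=d^{-2}\mathbb Z\cap[1/(2\Lambda^2),2\Lambda^2]$.

**Algorithm 1 (Localized cumulant iteration).** The input consists of the logits and $d,k,\sigma,\Lambda$.

1. *Fit an ellipsoid.* Compute $Y\approx W\Gamma O$ as in Lemma 1, and let $y_r$ be row $r$ of $Y/\sigma$. Reserve disjoint batches: $I_0$ and $V$ with $m$ rows each, and $I_1,\dots,I_T$ with $m$ pairs of rows each.

2. *Localize.* Let $\hat\Sigma=\frac1m\sum_{r\in I_0}y_ry_r^\top$. For each $\tau\in\mathcal G$, form
$$F_\tau=\eta^2\big((\hat\Sigma-\tau I)^2+\eta^2I\big)^{-1}.$$

3. *Iterate.* For each $\tau$ and each of $d^3$ independent vectors $g\sim\mathcal N(0,I)$, start from $B_0=F_\tau gg^\top F_\tau$ and compute
$$B_t=\sum_{(r,r')\in I_t}\big(\langle D,B_{t-1}\rangle D-\langle S,B_{t-1}\rangle S\big),\qquad t=1,\dots,T. \tag{3}$$
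In each summand, $x=F_\tau y_r$, $x'=F_\tau y_{r'}$, $D=xx^\top-x'x'^\top$ and $S=xx'^\top+x'x^\top$. Let $u$ be a unit eigenvector for the largest eigenvalue of $B_T$.

4. *Round and verify.* For each pair $(\tau,u)$, let $z=\mathrm{round}(Y_Vu/\sqrt\tau)$ and $\theta=Y_V^+z$. If
$$\|Y_V\theta-z\|\le1/d\quad\text{and}\quad \tfrac12\le\|z\|^2/(\sigma^2m)\le\tfrac32,$$
output $\mathrm{round}(Y\theta)$. Discard repetitions up to sign.

**Theorem 2 (Finite precision).** *Suppose that the weights are regular, the gains are fixed and $k$-spread, the hidden states are $\alpha$-diverse, and*

$$n\ge Ck^2\log^9d,\qquad \zeta\le\alpha d^{-10}.$$

*For sufficiently large $d$, with probability at least $1-d^{-10}$, Algorithm 1 outputs exactly the columns of $W$, up to order and sign. It runs in polynomial time.*

**Corollary 1.** *Suppose that the gains are drawn i.i.d., independently of $W$, from a fixed bounded density on $[1/\Lambda,\Lambda]$. Then a vocabulary of size $O(d^{4/3}\log^9d)$ suffices with high probability. This remains true if the gains are rounded to multiples of $d^{-1/3}$.*

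*Proof.* In both cases, a Chernoff bound shows that w.o.p. every interval of length $d^{-1/3}$ contains $O(d^{2/3})$ gains. Apply Theorem 2 with $k=O(d^{2/3})$ and with $2\Lambda$ in place of $\Lambda$. ∎

The dependence on $k$ cannot be improved without improving ordinary ICA.

**Proposition 1.** *Let $k\le d\le k^{3/2}/2$. Suppose a polynomial-time algorithm recovers $W$ with probability at least $1/2$ in the setting of Theorem 2, at some vocabulary size $n$, for all $k$-spread gains in $[1,2]$. Then an $n\times k$ matrix $W_0$ with the same weight law can be recovered in polynomial time, with the same probability, from an inverse-polynomially accurate copy of $W_0O_0$, for any orthogonal $O_0$.*

*Proof.* The gains $\gamma_j=1+2k^{-1/2}\lfloor(j-1)/k\rfloor$ are $k$-spread and lie in $[1,2]$, and the first $k$ of them equal 1. Append $d-k$ freshly sampled columns, multiplied by their gains, to the input. The result approximates $W\Gamma\,\mathrm{diag}(O_0,I)$. Multiply it by a diverse set of unit vectors to obtain logits. Rotations preserve diversity, so the algorithm applies. Remove the appended columns from its output. ∎

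### 2.2 Recovery of Arbitrary Weights

**Theorem 3 (High precision).** *Let $W\in\mathbb Z^{n\times d}$ be any matrix of rank $d$ with entries bounded in magnitude by $2^b$. Let the gains be independent, with densities at most $\phi$ on $[1/\Lambda,\Lambda]$, and let the hidden states be $\alpha$-diverse. For $\beta\in(0,1)$, suppose that $\log(1/\zeta)$ exceeds a fixed polynomial in $n$, $b$ and $\log(\phi\Lambda/(\alpha\beta))+\log\Lambda$. Then a polynomial-time algorithm recovers the columns of $W$, up to order and scale, with probability at least $1-\beta$.*

The scale ambiguity is inherent, since a common factor of a column can be moved into its gain. After clearing denominators, the theorem covers every format with rational weights, including lookup tables and group-wise scales.

The assumption on the gains matters. If $\Gamma=I$ and $W$ is unimodular, the task is to recover $W$ from $WW^\top$. This is the lattice isomorphism problem for $\mathbb Z^d$, for which no polynomial-time algorithm is known [26].

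### 2.3 Comparisons to Existing Approaches

| Method | Weights | Vocabulary | Recovers |
|---|---|---|---|
| Ellipsoid fitting [1, 3, 4] | arbitrary | $n\ge d$ | $W\Gamma$ up to rotation |
| ICA [5] | independent, nonzero kurtosis | $\tilde O(d^2)$ | approximate columns |
| Component decomposition [6] | signs, Schur independent | order $d^2$ | columns |
| Linearization [7] | random binary | order $d^2$ | columns |
| Corollary 1 | regular | $\tilde O(d^{4/3})$ | columns, despite noise |
| Theorem 3 | arbitrary, full rank | $n\ge d$ | columns, at high precision |

Auddy and Yuan [5, Theorem 2.4] show that polynomial estimators of logarithmic degree fail at $k$-dimensional ICA when $n\le ck^2/\log^{10}k$, in the worst case over source laws. Theorem 2 is consistent with this bound because our mixing matrix has orthogonal columns of varying lengths. Together with Proposition 1 at $k\asymp d^{2/3}$, the bound is evidence that $4/3$ is the right exponent for our class of gains.

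The lattice algorithms of [8, 9] find one discrete direction from $O(d)$ samples. They need the remaining directions to be Gaussian, whereas every column of $W$ is discrete.

## 3 Overview of the Analysis

Both theorems begin with a stable version of the ellipsoid fitting in [1, Appendix H].

**Lemma 1 (Ellipsoid fitting).** *Let $s_+\ge s_->0$ be the extreme singular values of $W\Gamma$. If the hidden states are $\alpha$-diverse and $\zeta\le\alpha s_-/100$, one can compute in polynomial time a matrix $Y$ such that, for some orthogonal $O$,*
$$\|Y-W\Gamma O\|\le16\,\frac{s_+}{s_-}\cdot\frac\zeta\alpha .$$

### 3.1 Proof Outline of Theorem 2

Steps 2–4 are equivariant under rotations, and the starting vectors are rotation invariant and independent of the data. We may therefore take $O=I$. Lemmas 2–4 concern the noiseless input $Y=W\Gamma$, and the noise is handled in Appendix C.5. Put $\varepsilon=\ell^{-8}$, so that $k^2/m\le\varepsilon$.

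The first step shows that each coordinate survives some filter of effective dimension $O(k)$. The bound $\|\hat\Sigma-\Gamma^2\|\lesssim\sqrt{d/m}$ does not suffice here. When $k\asymp d^{2/3}$, that error is about $d^{-1/6}$, while the window has width about $d^{-1/3}$.

**Lemma 2 (Localization).** *With overwhelming probability over $I_0$, for every $j$ there is $\tau\in\mathcal G$ such that $F=F_\tau$ and $A=F\Gamma/\sqrt\tau$ satisfy*

$$|\tau-\gamma_j^2|\le C\varepsilon,\quad F_{jj}\ge1-C\varepsilon,\quad \operatorname{tr}F\le Ck,\quad \|A\|^2\le1+C\varepsilon. \tag{4}$$

Condition on $I_0$, fix such $j$ and $\tau$, and write $a_i$ for the columns of $A$. Since $0\preceq F\preceq I$, we have $\|Fe_j-e_j\|^2\le1-F_{jj}$. Hence (4) gives

$$\|A\|_F^2\le Ck,\quad \|a_j-e_j\|\le C\sqrt\varepsilon,\quad \|a_j\|^2\ge1-C\varepsilon,\quad \sum_{i\ne j}(a_i^\top a_j)^2\le C\varepsilon. \tag{5}$$

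The last sum is bounded by $\|A\|^2\|a_j\|^2-\|a_j\|^4$.

Let $\mathcal K_t$ be the linear map (3) divided by $2m\kappa\tau^2$. Because $T$ is even, this rescaling does not change $u$. From now on we write $B_t=\mathcal K_t(B_{t-1})$. Define

$$\mathcal K(B)=\sum_{i=1}^d(a_i^\top Ba_i)\,a_ia_i^\top .$$

**Lemma 3 (Concentration).** *We have $\mathbb E\mathcal K_t=\mathcal K$. With overwhelming probability, $\|\mathcal K_t-\mathcal K\|\le C/\ell$ as a map on symmetric matrices with the Frobenius norm. Moreover, for each fixed symmetric $B$, the error $E=(\mathcal K_t-\mathcal K)(B)$ satisfies w.o.p.*

$$\|E\|\le\frac{C\|B\|_F}{\ell\sqrt k},\qquad \max_i|a_i^\top Ea_i|\le\frac{C\|B\|_F}{\ell k}.$$

The error in each coefficient $a_i^\top Ba_i$ is smaller than the Frobenius error by a factor of $k$. As a result, an iterate whose $j$th coefficient dominates keeps that property while its unstructured part contracts.

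**Lemma 4 (Convergence).** *With overwhelming probability, some start has $\|g\|^2\le2d$ and yields a matrix $B_T$ whose two largest eigenvalues differ by at least $\ell$, with $\min_\pm\|u\mp e_j\|\le C/\ell$. This start can be selected using only $I_0$ and the Gaussian draws.*

The final lemma ensures that unsuccessful runs cannot produce a false column.

**Lemma 5 (Rigidity).** *There is a constant $\rho>0$ such that w.o.p. the following holds. Whenever $\|v\|\le2$ and $\operatorname{dist}(v,\mathbb Z^d)\ge1/20$, some entry of $W_Vv$ is at distance at least $\rho$ from $\mathbb Z$.*

### 3.2 Proof Outline of Theorem 3

Lemma 1 provides an accurate copy of

$$M=W\Gamma^2W^\top=\sum_j\gamma_j^2w_jw_j^\top.$$

Because the gains are random, any short integer matrix that is nearly orthogonal to $M$ is exactly orthogonal to every $w_jw_j^\top$. Lattice reduction finds enough of these matrices to determine $\operatorname{span}\{w_jw_j^\top\}$. Simultaneously diagonalizing two elements of that span gives the columns. Appendix D has the details.

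## 4 Further Related Work

**Eigenvectors of deformed random matrices.** Overlaps between sample and population eigenvectors are computed in [15]. The spreading of eigenvectors over a band of coordinates is known for deformed Wigner matrices [16, 17]. Lemma 2 proves the version we need using the classical resolvent method [14].

**Cumulant methods and random initialization.** Treating the fourth cumulant as an operator on matrices is classical in ICA [18]. Isolating a component with a favorable Gaussian draw is standard in tensor decomposition [19]. Invariant regions in which one coordinate dominates are used in dictionary learning [20] and blind deconvolution [21]. Bardone and Goldt [22] show that a covariance spike can speed up the learning of a non-Gaussian direction. Our covariance need not have any outlying eigenvalue.

**Lattice methods.** The first step of Theorem 3 adapts the orthogonal lattice technique of Nguyen and Stern [10]. Its anti-concentration argument is of the kind used in [8, 9, 11]. The last step is simultaneous diagonalization [13].

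## 5 Discussions

The normalization gains make integer-quantized output layers recoverable with a subquadratic vocabulary. Our guarantees are asymptotic, and we do not claim a practical attack at current model sizes. Three questions remain.

- *Correlated weights at finite precision.* Theorem 2 needs i.i.d. weights. Theorem 3 allows arbitrary weights, but it needs high-precision logits and does not cover gains stored in a short format. We do not obtain both advantages at once.
- *Lower bounds for continuous gains.* Proposition 1 is a reduction, and it uses repeated gains. It does not establish hardness when the gains have a density.
- *Efficiency.* We have not optimized the logarithmic factors, the precision exponent, or the number of starts.

## Appendix A: Prerequisites

Let $\xi$ have i.i.d. coordinates distributed as $W_{11}/\sigma$.

**Fact 1 (Hanson–Wright [23]).** For a fixed real matrix $M$,
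$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
In particular, the deviation has $L^4$ norm at most $C\|M\|_F$, and it is at most $C\ell^2\|M\|_F$ w.o.p. Both consequences extend to complex $M$ by taking real and imaginary parts.

**Fact 2 ([24, Theorem 4.6.1]).** An $m'\times d$ matrix with independent rows distributed as $\xi$ has all its singular values in $\sqrt{m'}\pm C\sqrt d$, with probability at least $1-2e^{-d}$.

**Fact 3 (Truncated matrix Bernstein).** Let $Z$ be a random symmetric matrix whose dimension and norm are always at most $d^C$. Suppose that an event $\Omega$ holds w.o.p., that $\|Z\|\le R$ on $\Omega$ with $R\ge1$, and that $\|\mathbb E Z^2\mathbf 1_\Omega\|\le v$. Then the average of $m\le d^C$ independent copies of $Z$ is w.o.p. within
$$C\big(\ell\sqrt{v/m}+\ell^2R/m\big)$$
of $\mathbb EZ$. This follows by applying [25, Theorem 1.4] to the centered version of $Z\mathbf 1_\Omega$. Truncation changes no sample w.o.p., and it moves the mean by $d^{-\omega(1)}$.

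By (2), every fixed positive power of $k$ eventually exceeds every fixed power of $\ell$. We use this without further comment.

## Appendix B: Proof of Lemma 1

Let $L=W\Gamma$, $H=N^{-1/2}[h_1,\dots,h_N]$ and $Q=N^{-1/2}[q_1,\dots,q_N]$. Then $\|Q-LH\|\le\zeta$. Diversity with $B=vv^\top$ gives $\alpha\le1$ and $HH^\top\succeq\alpha^2I$.

Let $U$ contain the top $d$ left singular vectors of $Q$, and put $R=U^\top L$. Since $LH$ has rank $d$, we have $\|(I-UU^\top)LH\|\le2\zeta$. Hence
$$\|L-UR\|\le2\zeta/\alpha,\qquad \sigma_{\min}(R)\ge s_-/2.$$
We can thus write $x_i:=U^\top q_i=R\tilde h_i$, where $\|\tilde h_i-h_i\|\le\zeta':=2\zeta/s_-\le\alpha/50$.

The algorithm finds a symmetric $\Phi$ minimizing $\sum_i(x_i^\top\Phi x_i-1)^2$, and returns $Y=U\Phi^{-1/2}$. Write $R^\top\Phi R=I+B$. The residuals are $\tilde h_i^\top B\tilde h_i+\|\tilde h_i\|^2-1$, and at $B=0$ they have magnitude at most $3\zeta'$. Also, $\|\tilde h_i\tilde h_i^\top-h_ih_i^\top\|_F\le3\zeta'$. Diversity and optimality give
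$$(\alpha-3\zeta')\|B\|_F\le\Big(\frac1N\sum_i(\tilde h_i^\top B\tilde h_i)^2\Big)^{1/2}\le6\zeta'.$$
Therefore $\|B\|\le7\zeta'/\alpha\le0.14$, and $\Phi\succ0$.

Since $\Phi^{-1}=R(I+B)^{-1}R^\top$, there is an orthogonal $O$ with $\Phi^{-1/2}=R(I+B)^{-1/2}O$. Consequently,
$$\|Y-LO\|\le2\zeta/\alpha+s_+\|B\|\le16(s_+/s_-)\zeta/\alpha. \qquad\blacksquare$$

## Appendix C: Proofs for Section 3.1

### C.1 Proof of Lemma 2

Write $\lambda_j=\gamma_j^2$, and let $\xi_j\in\mathbb R^m$ be column $j$ of $W_{I_0}/\sigma$. By Fact 2 and (2), w.o.p.

$$\|\hat\Sigma-\Gamma^2\|\le C\sqrt{d/m}\le\varepsilon. \tag{6}$$

For $\tau\in[1/(2\Lambda^2),2\Lambda^2]$, put $\omega=\tau+\mathrm i\eta$ and $G=(\hat\Sigma-\omega)^{-1}$, so that $F_\tau=\eta\operatorname{Im}G$. With $\mu_a\ge0$ denoting the eigenvalues of $\hat\Sigma$, define
$$s=\frac1m\sum_{a=1}^d\frac{\mu_a}{\mu_a-\omega}.$$
We have $|\mu/(\mu-\omega)|\le C/\eta$ for every real $\mu$. Hence

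$$|s|\le\frac{Cd}{m\eta}\le C\varepsilon,\qquad 0\le\operatorname{Im}s\le\frac Cm\operatorname{Im}\operatorname{tr}G. \tag{7}$$

**Diagonal of the resolvent.** Let $P=\frac1m\sum_i\lambda_i\xi_i\xi_i^\top$, and let $P_j$ omit the $j$th term. The Schur complement formula gives
$$\frac1{G_{jj}}=\frac{\lambda_j}{m}\|\xi_j\|^2-\omega-\frac{\lambda_j}m\,\xi_j^\top P_j(P_j-\omega)^{-1}\xi_j.$$

The matrix $P_j(P_j-\omega)^{-1}$ is independent of $\xi_j$. Its rank is below $d$, so its Frobenius norm is at most $C\sqrt d/\eta$. A rank-one update changes the trace of a resolvent by at most $1/\eta$ [14, Lemma 2.6]. The trace of this matrix is therefore within $C/\eta$ of $\operatorname{tr}P(P-\omega)^{-1}=ms$.

By Fact 1, w.o.p. for all $j$ and all $\tau\in\mathcal G$,

$$\frac1{G_{jj}}=\Delta_j-\mathrm i(\eta+\lambda_j\operatorname{Im}s)+\delta_j,\qquad \Delta_j:=\lambda_j(1-\operatorname{Re}s)-\tau, \tag{8}$$

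where
$$\frac{|\delta_j|}\eta\le C\ell^2\Big(\frac1{\eta\sqrt m}+\frac{\sqrt d}{m\eta^2}\Big)\le C\ell^2k^{-1/4}\le\varepsilon.$$

**Trace of the filter.** Put $\eta'=\eta+\operatorname{Im}s$. By (8),
$$\operatorname{Im}G_{jj}\le\frac{C\eta'}{\Delta_j^2+\eta'^2}.$$
The gains are $k$-spread and $|\operatorname{Re}s|\le1/2$, so an interval of length $\eta'$ contains at most $Ck\eta'/\eta$ of the numbers $\Delta_j$. Summing over consecutive intervals gives $\operatorname{Im}\operatorname{tr}G\le Ck/\eta$. Thus $\operatorname{tr}F_\tau\le Ck$, and (7) improves to

$$\operatorname{Im}s\le\frac{Ck}{m\eta}\le C\varepsilon\eta. \tag{9}$$

**Choice of window.** Fix $j$. By (7), $\Delta_j$ changes sign as $\tau$ crosses an interval of radius $C\varepsilon$ around $\lambda_j$. Its derivative in $\tau$ has magnitude at most $1+Cd/(m\eta^2)\le Cd$. Some $\tau\in\mathcal G$ therefore satisfies
$$|\tau-\lambda_j|\le C\varepsilon,\qquad |\Delta_j|\le C/d\le\varepsilon\eta.$$
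At this point, (8) and (9) give $1/G_{jj}=-\mathrm i\eta(1+O(\varepsilon))$. Hence $F_{jj}\ge1-C\varepsilon$.

Finally, the function $f(\mu)=\eta^2/((\mu-\tau)^2+\eta^2)$ satisfies $\mu f(\mu)^2\le\tau+\eta/2$. With (6), this yields
$$AA^\top=F\Gamma^2F/\tau\preceq(F\hat\Sigma F+\varepsilon I)/\tau\preceq(1+C\varepsilon)I. \qquad\blacksquare$$

### C.2 Proof of Lemma 3

Rescale $x$ and $x'$ by $\tau^{-1/2}$, so that $x=A\xi$ and $x'=A\xi'$. Then $\mathcal K_t$ averages $m$ independent copies of $(D\otimes D-S\otimes S)/(2\kappa)$, where $(D\otimes D)(B)=\langle D,B\rangle D$.

For symmetric $M$,
$$\mathbb E(\xi^\top M\xi)\xi\xi^\top=(\operatorname{tr}M)I+2M+\kappa\operatorname{Diag}(M).$$
Taking $M=A^\top BA$ gives
$$\mathbb E\langle D,B\rangle D=A\big(4M+2\kappa\operatorname{Diag}(M)\big)A^\top,\qquad \mathbb E\langle S,B\rangle S=4AMA^\top.$$
This proves $\mathbb E\mathcal K_t=\mathcal K$.

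Assume $\|B\|_F=1$, and let $X$ be either $D$ or $S$. Then $\langle X,B\rangle$ is a centered quadratic form in $(\xi,\xi')$ with bounded Frobenius norm, and so is $a_i^\top Xa_i$. By Fact 1, both have bounded fourth moments and are at most $C\ell^2$ in magnitude w.o.p. Fact 1 and (5) also give $\|x\|^2+\|x'\|^2\le Ck$ w.o.p. Let $\Omega$ be the intersection of these events.

With $x_\pm=(x\pm x')/\sqrt2$, we have $S=x_+x_+^\top-x_-x_-^\top$. On $\Omega$, both choices of $X$ therefore satisfy
$$\|X\|_F\le Ck,\qquad X^2\preceq Ck(xx^\top+x'x'^\top).$$

We now apply Fact 3 three times. In the first row below, the variance bound uses $(X\otimes X)^2=\|X\|_F^2\,X\otimes X$ and $\|\mathbb E X\otimes X\|\le C$.

| $Z$ | $R$ | $v$ | Deviation |
|---|---|---|---|
| $X\otimes X$ | $Ck^2$ | $Ck^2$ | $C\ell^{-3}$ |
| $\langle X,B\rangle X$ | $C\ell^2k$ | $C\ell^4k$ | $C\ell^{-1}k^{-1/2}$ |
| $\langle X,B\rangle\,a_i^\top Xa_i$ | $C\ell^4$ | $C$ | $C\ell^{-3}k^{-1}$ |

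A union bound over $i$ and the two choices of $X$ completes the proof. ∎

### C.3 Proof of Lemma 4

Let $c_t(i)=a_i^\top B_ta_i$ and $f_t=\|B_t\|_F$.

**Initialization.** Put $p_i=Fa_i$, so that $c_0(i)=(p_i^\top g)^2$. By (4) and (5), we have $\|p_i\|^2\le1+C\varepsilon$ and $\|p_j-e_j\|\le C\sqrt\varepsilon$. For $i\ne j$,
$$|p_i^\top e_j|=(\sqrt\tau/\gamma_j)|a_i^\top a_j|\le C\sqrt\varepsilon.$$

Write $g=g_je_j+g'$. The event $g_j\in[2\sqrt\ell,2\sqrt\ell+1]$ has probability $d^{-2-o(1)}$. Independently, Gaussian tail bounds and Markov's inequality show that, with probability at least $1/2$,
$$\max_{i\ne j}|p_i^\top g'|\le1.5\sqrt\ell,\quad |p_j^\top g'|\le1,\quad \|Fg'\|^2\le Ck,\quad \|g'\|^2\le1.5d.$$
With overwhelming probability, one of the $d^3$ draws satisfies all these conditions. Select the first such draw. It has $\|g\|^2\le2d$ and

$$c_0(j)\in[3.9\ell,4.1\ell],\qquad \max_{i\ne j}|c_0(i)|\le2.3\ell,\qquad f_0\le Ck. \tag{10}$$

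**Preservation of dominance.** The iterate $B_{t-1}$ is independent of $I_t$, so Lemma 3 applies at every step. Let $J_{ii'}=(a_i^\top a_{i'})^2$. Using $\|A\operatorname{diag}(c)A^\top\|_F\le C\sqrt k\|c\|_\infty$, we obtain

$$c_t=Jc_{t-1}+\nu_t,\qquad \|\nu_t\|_\infty\le\frac{Cf_{t-1}}{\ell k},\qquad f_t\le C\sqrt k\|c_{t-1}\|_\infty+\tfrac12f_{t-1}.$$

Up to and including the first time that $\|c_t\|_\infty$ exceeds $5\ell$, these inequalities give
$$f_t\le C(2^{-t}k+\sqrt k\,\ell),\qquad \sum_{t'\le t}\|\nu_{t'}\|_\infty\le C/\ell+CT/\sqrt k=o(1).$$

By (4) and (5), the row sums of $J$ are at most $1+C\varepsilon$, and
$$|J_{jj}-1|+\sum_{i\ne j}J_{ij}\le C\varepsilon.$$
In one step, $c_t(j)$ therefore changes by at most $C\varepsilon\ell+\|\nu_t\|_\infty$, and $\max_{i\ne j}|c_t(i)|$ increases by at most the same amount. The total change is $o(1)$, so the level $5\ell$ is never reached. From (10) we conclude that
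$$c_{T-1}(j)\ge3.8\ell,\qquad \max_{i\ne j}|c_{T-1}(i)|\le2.4\ell,\qquad f_{T-1}\le C\sqrt k\,\ell.$$

**The leading eigenvector.** Let $R=\sum_{i\ne j}c_{T-1}(i)a_ia_i^\top$. The bound on $\|E\|$ in Lemma 3 gives
$$\|B_T-c_{T-1}(j)a_ja_j^\top-R\|\le C.$$
By (4) and (5), we have $\|R\|\le2.5\ell$ and $\|Re_j\|\le C\ell\sqrt\varepsilon$. With $\Pi=I-e_je_j^\top$, it follows that $B_T$ is within $C$ of
$$c_{T-1}(j)e_je_j^\top+\Pi R\Pi.$$
This matrix has leading eigenvector $e_j$ and eigengap at least $1.3\ell$. The inequalities of Weyl and Davis–Kahan give the claim. ∎

### C.4 Proof of Lemma 5

Suppose that two consecutive integers each have probability at least $p$, and that $|W_{11}|\le K$. For real $t$,
$$|\mathbb Ee^{2\pi\mathrm itW_{11}}|\le1-2p+2p|\cos\pi t|\le\exp\big(-8p\operatorname{dist}(t,\mathbb Z)^2\big).$$

Fix $v$ with $\operatorname{dist}(v,\mathbb Z^d)\ge1/40$, and let $X$ be an entry of $W_Vv$. Multiplying over coordinates gives
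$$\mathbb E(1-\cos2\pi X)\ge c_*:=1-e^{-p/200}.$$
Choose $\rho$ so that $8\pi^2\rho^2=c_*/2$. Since $1-\cos2\pi t\le\min\{2,2\pi^2\operatorname{dist}(t,\mathbb Z)^2\}$, we get
$$\mathbb P(\operatorname{dist}(X,\mathbb Z)\ge2\rho)\ge c_*/4.$$
The probability that no row has this property is at most $e^{-c_*m/4}$.

The ball of radius 2 has a net of mesh $\min\{1/40,\rho/(K\sqrt d)\}$ and size $e^{Cd\ell}$. Since $m/(d\ell)\to\infty$, a union bound covers all net points at distance at least $1/40$ from $\mathbb Z^d$. Any $v$ in the lemma has such a point as its nearest net point. Passing from that point to $v$ changes each entry by at most $\rho$. ∎

### C.5 Proof of Theorem 2

The algorithm reserves $(2T+2)m\le Ck^2\ell^9$ rows and performs polynomially many matrix computations. By Fact 2 and Lemma 1, w.o.p.
$$\zeta_1:=\|Y-W\Gamma\|\le Cd^{-10},$$
and all singular values of $W_V$ are $(1+o(1))\sigma\sqrt m$.

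**Every column is output.** Fix $j$, and consider the noiseless run given by Lemmas 2 and 4. The vector $v=\Gamma u/\sqrt\tau$ is independent of $W_V$ and satisfies $\|v\mp e_j\|\le C/\ell$. Hoeffding's inequality gives, w.o.p.,

$$\|W_V(v\mp e_j)\|_\infty\le1/4. \tag{11}$$

Now compare this run with the noisy run that has the same $\tau$ and $g$. By the resolvent identity, $F$ changes by at most $C\zeta_1/\eta\le C\sqrt d\,\zeta_1$. Rows have norm at most $C\sqrt d$, so each filtered row changes by at most $Cd\zeta_1$. Hence each map $\mathcal K_t$ changes by at most $Cd^{5/2}\zeta_1$, and $B_0$ changes by at most $Cd^{3/2}\zeta_1$ in Frobenius norm.

We have $\|\mathcal K\|=\|J\|\le1+C\varepsilon$, because $J$ is the Gram matrix of the matrices $a_ia_i^\top$. By Lemma 3, both the noisy and noiseless maps have norm at most 2. Since $\|B_0\|_F\le2d$, telescoping shows that $B_T$ changes by at most
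$$CT2^Td^{7/2}\zeta_1\le d^{-5}.$$
By the eigengap, $u$ changes by at most $Cd^{-5}$, up to sign.

In view of (11), the noisy run computes $z=\pm W_Ve_j$. Its least-squares residual is at most $C\zeta_1$, and $\|z\|^2=(1+o(1))\sigma^2m$. The run is therefore accepted. Moreover, $\|\Gamma\theta\mp e_j\|\le C\zeta_1$, so its output is $\pm w_j$.

**Nothing else is output.** Consider any accepted pair $(z,\theta)$, and put $v=\Gamma\theta$. The two tests and the singular value bounds imply
$$\|W_Vv-z\|\le2/d,\qquad 0.7\le\|v\|\le1.23.$$
By Lemma 5, $v$ is within $1/20$ of an integer vector. That vector has norm strictly between $0$ and $\sqrt2$, so it equals $\pm e_i$ for some $i$.

Put $v'=v\mp e_i$. If $v'\ne0$, let $L=\lfloor1/(4\|v'\|)\rfloor$. Then
$$\operatorname{dist}(Lv',\mathbb Z^d)=\|Lv'\|\in[1/5,1/4],$$
while $W_VLv'$ is within $2L/d$ of an integer vector. Lemma 5 forces $2L/d\ge\rho$, and so $\|v'\|\le1/(2\rho d)$. In all cases,
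$$\|Y\theta\mp w_i\|_\infty\le C\sqrt d\,\|v'\|+C\zeta_1<1/2,$$
and the output is $\pm w_i$.

We have used polynomially many events, each of which holds w.o.p. This proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Let $M=\sum_j\gamma_j^2w_jw_j^\top$ and $\mathcal V=\operatorname{span}\{w_jw_j^\top\}\subset\mathbb R^{n\times n}$. Since $W$ has rank $d$, the space $\mathcal V$ has dimension $d$. Set
$$R_0=(2d\,4^b)^d,\qquad R=2^{n^2/2}R_0,\qquad \Theta=\big\lceil4(3R)^{n^2}R\phi\Lambda/\beta\big\rceil.$$

We have $\det(W^\top W)\ge1$ and $\|W\|\le n2^b$, so $\sigma_{\min}(W)\ge(n2^b)^{1-d}$. Polynomially many accurate bits therefore suffice, by Lemma 1, to compute a rational matrix $\tilde M$ with $\|\tilde M-M\|_F\le1/\Theta$.

**Excluding false relations.** Fix an integer matrix $Z\notin\mathcal V^\perp$. In the sum
$$\langle Z,M\rangle=\sum_j\gamma_j^2\,w_j^\top Zw_j,$$
some coefficient is a nonzero integer. Each $\gamma_j^2$ has density at most $\phi\Lambda/2$. Conditioning on the other gains gives
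$$\mathbb P\big(|\langle Z,M\rangle|\le2R/\Theta\big)\le2R\phi\Lambda/\Theta.$$
There are at most $(3R)^{n^2}$ integer matrices with $\|Z\|_F\le R$. With probability at least $1-\beta/2$, every integer matrix $Z$ therefore satisfies

$$\|Z\|_F\le R\ \text{ and }\ |\langle Z,M\rangle|\le2R/\Theta\quad\Longrightarrow\quad Z\in\mathcal V^\perp. \tag{12}$$

**Finding the true relations.** The space $\mathcal V^\perp$ is defined by $d$ independent integer equations with coefficients of magnitude at most $4^b$. By Cramer's rule and Hadamard's inequality, it contains $n^2-d$ linearly independent integer matrices of Frobenius norm at most $R_0$. These give vectors of length at most $\sqrt2R_0$ in the rank-$n^2$ lattice
$$\{(Z,\Theta\langle Z,\tilde M\rangle):Z\in\mathbb Z^{n\times n}\}.$$

We use the following guarantee [12, Proposition 1.12]. If a lattice of rank $r$ contains $t$ independent vectors of length at most $a$, then the first $t$ vectors of an LLL-reduced basis have length at most $2^{(r-1)/2}a$. Such a basis is computable in polynomial time.

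The first $n^2-d$ reduced vectors thus have length at most $R$. Their matrix parts are independent and satisfy the hypotheses of (12), so they span $\mathcal V^\perp$. Exact linear algebra now gives a rational basis of $\mathcal V$.

**Extracting the columns.** Form two combinations $M_1,M_2$ of this basis, with independent coefficients uniform on $\{1,\dots,\lceil4d^2/\beta\rceil\}$. Then
$$M_1=W\operatorname{diag}(x)W^\top,\qquad M_2=W\operatorname{diag}(y)W^\top,$$
where $x$ and $y$ are invertible linear images of the two coefficient vectors. The polynomial
$$\prod_jx_jy_j\prod_{i<j}(x_iy_j-x_jy_i)$$
is nonzero and has degree at most $2d^2$. By the Schwartz–Zippel lemma, it vanishes with probability at most $\beta/2$. Otherwise,
$$M_1M_2^+=W\operatorname{diag}(x_j/y_j)W^+$$
has $d$ distinct nonzero rational eigenvalues, and their eigenspaces are the lines spanned by the $w_j$. Factoring the characteristic polynomial over $\mathbb Q$ [12] and solving the corresponding linear systems recovers these lines in polynomial time. ∎
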